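# What Must a Multi-platform Bidder Be Told? Leverage Scores Determine the Regret of Bidding from Aggregate Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an advertiser who spends a budget $B$ over $T$ rounds in second-price auctions on $m$ platforms, without knowing the values or the price distributions. After each round the advertiser sees only a fixed list of linear aggregates of the value received and the money spent. Prices and win counts are not reported. For every such list that determines the two grand totals, we show that the minimax regret over long horizons is $\tilde\Theta\big(\sqrt T\sum_i \ell_i^{-1/2}\big)$, where $\ell_i$ is the smaller of the leverage scores of platform $i$ in the value report and the spend report. When the reports are totals over disjoint pools of platforms, we refine this to $\tilde\Theta(\sqrt{K\cdot OPT})$, where $K=\sum_i 1/\ell_i$. In particular, two numbers per round, total value and total spend, give regret $\tilde\Theta(m\sqrt{OPT})$. The upper bounds hold for continuous bids, arbitrary price distributions and every budget. They are within a factor $O(\log mT)$ of the lower bounds.

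## 1 Introduction

A campaign that runs on several platforms must learn where its money is best spent, and what it can learn depends on what is reported. Sales may be counted only for the whole campaign. Several placements may share one invoice. A dashboard may show totals by channel and by region, but not by both at once.

Avadhanula et al. [1] model multi-platform bidding as a bandits with knapsacks problem [3]. They motivate it by a central engine that sets one bid per platform for a whole batch of requests. That engine is then told each platform's total value and the total budget consumed, and it cannot be assumed to know which auctions it won. Their formal model gives the learner more than this: each platform runs one auction per round, and the price and value of every win are revealed. In that model they give a regret bound of $\tilde O(m^{1/3}B^{2/3})$ for continuous bids.

This gap suggests a question. *How does the optimal regret depend on which totals the engine is shown?*

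**Modeling Choices.** Aggregation creates two difficulties. Summing over a batch hides the number of impressions, so their value cannot be estimated by an average. Summing over platforms hides where the value and the spend arose. Generic reductions handle this poorly. A grid of bids leads to regret $T^{2/3}$, and convex bandit methods do not apply directly, because value and spend may be discontinuous in the bid.

We therefore keep the auction structure, and use one consequence of it. The impressions gained by raising a bid from $b$ to $b'$ have prices between $b$ and $b'$. Hence the ratio of extra value to extra spend determines the value of an impression up to a factor $b'/b$, and the unknown number of impressions cancels. If the increments are too small to measure, the choice between $b$ and $b'$ also matters little.

### 1.1 Overview of Contributions

- **Arbitrary linear reports.** In Section 3 we give an algorithm with regret $O(\kappa\sqrt T\log mT)$, where $\kappa=\sum_i\ell_i^{-1/2}$. It needs no reserve price, density bound or estimate of $OPT$, and it never exceeds the budget.

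- **Disjoint pools.** In Section 4 we prove the bound $O(\sqrt{K\cdot OPT}\log mT)$. This covers the regime $OPT\ll T$ emphasized in [1].

- **Lower bounds.** In Section 5 we match the first bound for every pair of report matrices, once $T$ exceeds a constant times $m^5$. We match the second for every pair of partitions.

The following are special cases, up to the logarithmic factor.

| Reports in each round | Minimax regret |
|---|---|
| Value and spend of each platform, without win counts | $\sqrt{m\cdot OPT}$ |
| Value and spend of $k$ equal pools | $m\sqrt{OPT/k}$ |
| Value of each platform, and total spend | $m\sqrt{OPT}$ |
| Total value, and spend of each platform | $m\sqrt{OPT}$ |
| Total value and total spend | $m\sqrt{OPT}$ |
| Row and column totals of a $\sqrt m\times\sqrt m$ table of platforms | $m^{5/4}\sqrt T$ |

Thus itemizing only one of the two quantities does not improve the worst-case rate.

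Our upper bounds apply to the model of [1], so the $\Omega(m^{1/3}B^{2/3})$ lower bound sketched there (Theorem 5.2) cannot hold. That sketch uses a mean reward with a bump as a function of the bid, whereas the value won in a second-price auction is nondecreasing in the bid.

### 1.2 Additional Related Work

**Bidding with unknown values.** Square-root regret is known on a single platform when individual auction outcomes are seen, both without a budget [17] and with one [8]. Vijayan et al. [16] add a return-on-spend constraint and observe the allocation and payment curves after each round.

**Multiple platforms.** Susan et al. [15] treat non-truthful auctions with known values. Deng et al. [6] tune per-channel budgets from per-channel totals, and reach accuracy $O(T^{-1/3})$.

The closest feedback model is that of Huang et al. [9], who observe only total value and total payment. They study the number of trials needed before deployment, with finitely many bid levels and no budget on the trials. We study regret under a hard budget, with continuous bids and arbitrary reports. Like theirs, our lower bounds use pairs of a good and a bad platform whose signal is masked by the others.

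**Linear feedback.** Bandits with linear observations are studied in [7, 10, 11]. These works assume a finite action set or a known linear parametrization, while our price distributions are arbitrary. We are not aware of an earlier characterization of regret by the leverage scores of the feedback matrix.

**Techniques.** Separating coordinates by sign patterns comes from simultaneous perturbation [13] and is used for summed rewards in [9, 12]. Shrinking an interval from three query points follows Agarwal et al. [2]; our tests use the payment rule in place of convexity. Our pacing rule is a form of dual mirror descent [4, 5]. The projection step in Theorem 5.2 is Zamir's data-processing argument for Fisher information [18].

## 2 Ad Platform Optimization with Aggregate Reports

Platform $i\in[m]$ has an unknown value $v_i\in[0,1]$ and an unknown price measure $F_i$ on $[0,1]$ of total mass at most one. A bid $b\in[0,1]$ produces a value $R(i)\in[0,1]$ and a spend $C(i)\in[0,b]$, with means
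$$
r_i(b)=\int_{[0,b]}v_i\,dF_i(p),\qquad c_i(b)=\int_{[0,b]}p\,dF_i(p).
$$
The joint law of $(R(i),C(i))$ depends only on $i$ and $b$, and is otherwise arbitrary. Given the bids, outcomes are independent across platforms and of the past.

The model of [1] is the case of one auction per round, with independent value and price. A batch of auctions is also covered, after dividing its totals by the maximum batch size.

Two known real matrices $A^v,A^c$ with $m$ columns describe the reports. After round $t$ the bidder sees only $A^vR_t$ and $A^cC_t$. We assume that both row spaces contain the all-ones vector, so the grand totals are known.

Let $P^v,P^c$ be the orthogonal projections onto the row spaces, and let $\mathbf 1_i$ be the $i$th unit vector. The *leverage scores* are $\ell_i^v=P^v_{ii}=\|P^v\mathbf 1_i\|^2$ and $\ell_i^c=P^c_{ii}$. They lie in $[1/m,1]$. Put
$$
\ell_i=\min(\ell_i^v,\ell_i^c),\qquad \kappa=\sum_i\ell_i^{-1/2},\qquad K=\sum_i\ell_i^{-1}.
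$$

A strategy is *feasible* if its total spend is at most $B$ almost surely. Let $REW$ be its expected total value, and let $OPT$ be the best such value for a feasible strategy that knows the instance. The regret is $OPT-REW$. We have $OPT\le OPT_{LP}\le mT$, where
$$
OPT_{LP}=T\cdot\sup\Big\{\mathbb E\sum_i r_i(b_i)\;:\;\mathbb E\sum_i c_i(b_i)\le B/T\Big\}
$$
and the supremum is over random bid vectors.

## 3 Arbitrary Linear Reports

The algorithm maintains a multiplier $\lambda>0$ for the budget and an interval of guesses for each $v_i$. To *use guess* $w\in[0,1]$ means to bid $\min(1,w/\lambda)$. Consequently $\lambda C(i)\le1$ always.

Define $\alpha^i=P^v\mathbf 1_i/\ell_i^v$ and $\beta^i=P^c\mathbf 1_i/\ell_i^c$. The reports determine $\langle\alpha^i,R_t\rangle$ and $\langle\beta^i,C_t\rangle$. Both vectors have $i$th coordinate $1$ and squared norm at most $1/\ell_i$.

The algorithm also uses an observable *noise level* $u_t(i)$ satisfying
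$$
\sum_j(\alpha^i_j)^2R_t(j)+\sum_j(\beta^i_j)^2\lambda C_t(j)\;\le\;u_t(i)\;\le\;2/\ell_i. \tag{1}
$$
The choice $u_t(i)=2/\ell_i$ is always valid. Section 4 uses a smaller one.

Rounds are grouped into epochs of four, and we assume that $4$ divides $T$. Otherwise, discard up to three rounds and their share of the budget. This lowers $OPT_{LP}$ by at most $3m$, which our bounds absorb. Set
$$
\Lambda=4\ln(mT),\qquad \rho=4B/T,\qquad \mathrm{rad}(U)=3\sqrt{\Lambda(U+\Lambda)}.
$$

> **Algorithm 1: Multi-platform bidding from aggregate reports**
>
> **Initialization.** Each platform has its own endpoints $w_0=1/T$ and $w_2=1$, and its own counters $X_1=X_2=Y_1=Y_2=U=0$. Throughout, $w_1=\sqrt{w_0w_2}$ and $\gamma=\min\{2,(w_2/w_0)^{1/6}\}$.
>
> **For** epoch $n=1,\dots,T/4$:
>
> 1. Let $s_n$ be $n\rho$ minus the total spend so far. Set $\lambda_n=8mB/s_n^2$.
> 2. For $k=1,2$, draw independent uniform signs $\epsilon_1,\dots,\epsilon_m$ and play two rounds. Platform $i$ uses $w_k$ and then $w_{k-1}$ if $\epsilon_i=1$, and the reverse order otherwise. Let $(R,C)$ and $(R',C')$ be the two outcomes. Platform $i$ adds
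>    - $\epsilon_i\langle\alpha^i,R-R'\rangle$ to $X_k$,
>    - $\epsilon_i\lambda_n\langle\beta^i,C-C'\rangle$ to $Y_k$,
>    - the two noise levels to $U$.
> 3. Each platform runs the following tests.
>    - If $\max\{X_1-\gamma Y_1,\ \gamma^2X_2-Y_2\}>5\,\mathrm{rad}(U)$, replace $w_0$ by $\gamma w_0$.
>    - Otherwise, if $\max\{\gamma^2Y_1-X_1,\ Y_2-\gamma X_2\}>5\,\mathrm{rad}(U)$, replace $w_2$ by $w_2/\gamma$.
>    - If an endpoint changed, reset the counters. A new *phase* begins for this platform.

### 3.1 Analysis of the algorithm

Let $g_i(\lambda)=\max_b\,(r_i(b)-\lambda c_i(b))\ge0$. The maximum is attained by using guess $v_i$. The *loss* of guess $w$ is its shortfall from this maximum, namely
$$
\int |v_i-\lambda p|\;\mathbb I\big[\min(v_i,w)<\lambda p\le\max(v_i,w)\big]\,dF_i(p)\;\le\;1. \tag{2}
$$
Let $L_i$ be the total loss of platform $i$, and let $L=\mathbb E\sum_iL_i$. Let $S_n$ be the total spend in epoch $n$. We first reduce the regret to $L$.

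**Claim 3.1.** *The algorithm is feasible, and*
$$
REW\ge OPT_{LP}-13\sqrt{m\,OPT_{LP}}-L,\qquad \mathbb E\sum_n\lambda_nS_n\le REW+L.
$$

*Proof.* If $0<s_n\le B$, then
$$
S_n\le 4m/\lambda_n=s_n^2/(2B)\le s_n/2.
$$
By induction, the spend in the first $n$ epochs is less than $n\rho$. This proves feasibility.

Write $g=\sum_ig_i$. By the definition of loss,
$$
REW+L=\mathbb E\sum_n\big(4g(\lambda_n)+\lambda_nS_n\big). \tag{3}
$$
Since $g\ge0$, the second inequality of the claim follows.

For the first, let $z=OPT_{LP}$, which we may assume positive, and define
$$
\phi(s)=\min\{z/B,\ 8mB/s^2\}.
$$
Weak duality gives $z\le\lambda B+Tg(\lambda)$. Together with $g\ge0$, this gives $4g(\lambda_n)\ge\rho\,(z/B-\phi(s_n))$. Also $\lambda_n\ge\phi(s_n)$ and $s_{n+1}-s_n=\rho-S_n$. Hence (3) implies
$$
REW+L\ge z-\mathbb E\sum_n\phi(s_n)(s_{n+1}-s_n).
$$

We bound the last sum on every sample path. Let $s_*=B\sqrt{8m/z}$. Then $\int_0^\infty\phi=\sqrt{32mz}$, and $|\phi'(s)|\le16mB/\max(s,s_*)^3$ almost everywhere. Replace each summand by $\int_{s_n}^{s_{n+1}}\phi$. These integrals telescope to at most $\sqrt{32mz}$. Each replacement has error at most $\frac12(s_{n+1}-s_n)^2\sup|\phi'|$, with the supremum taken along the step.

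An upward step has length at most $\rho$. Since $z\le mT$, the errors of all upward steps sum to at most
$$
\frac T4\cdot\frac{\rho^2}{2}\cdot\frac{16mB}{s_*^3}=\frac{\sqrt2\,z^{3/2}}{T\sqrt m}\le\sqrt{2mz}.
$$
A downward step has length at most $S_n\le s_n^2/(2B)$ and stays above $s_n/2$. Its error is at most
$$
\frac12\cdot S_n\frac{s_n^2}{2B}\cdot\frac{64mB}{s_n^2s_*}=\frac{16mS_n}{s_*}.
$$
These errors sum to at most $16mB/s_*=\sqrt{32mz}$. Finally, $2\sqrt{32}+\sqrt2<13$. ∎

Fix a platform $i$. In a given epoch, call $\{p:w_{k-1}<\lambda_np\le w_k\}$ *cell* $k$, and put
$$
x_k=\int_{\text{cell }k}v_i\,dF_i,\qquad y_k=\int_{\text{cell }k}\lambda_np\,dF_i.
$$
Let $\bar X_k,\bar Y_k$ be the sums of $x_k,y_k$ over the epochs of the current phase so far. An execution is *clean* if, at every test of every platform, all four differences $|X_k-\bar X_k|$ and $|Y_k-\bar Y_k|$ are at most $\mathrm{rad}(U)$.

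**Claim 3.2.** *The execution is clean with probability at least $1-1/(mT)$.*

*Proof.* Condition on the history before an epoch, and consider its $k$th pair of rounds. Let $D_j\in[-1,1]$ be the value of platform $j$ at its higher guess minus its value at its lower guess. Outcomes are independent across platforms and rounds, so the vector $D$ is independent of the signs. The increment of platform $i$'s counter $X_k$ is
$$
Z=D_i+\sum_{j\ne i}\alpha_j^i\,\epsilon_i\epsilon_jD_j,\qquad\text{and}\qquad \mathbb ED_i=x_k.
$$
Let $u$ be the increase of $U$ over the epoch. Since $D_j^2\le R(j)+R'(j)$, condition (1) gives $u\ge\sum_j(\alpha^i_j)^2D_j^2$.

Let $|\theta|\le1/2$. Use this bound on $u$, and average over the signs with $\cosh y\le e^{y^2}$. Then apply $e^{y-y^2}\le1+y$, valid for $y\ge-1/2$. We get
$$
\mathbb E\,e^{\theta(Z-x_k)-\theta^2u}\le e^{-\theta x_k}\,\mathbb E\,e^{\theta D_i-\theta^2D_i^2}\le e^{-\theta x_k}(1+\theta x_k)\le1.
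$$
The same argument applies to $Y_k$, with $\lambda_nC$ in place of $R$.

Multiply these inequalities over a fixed interval of epochs and apply Markov's inequality. Take a union bound over platforms, counters, intervals and $\theta=\pm2^{-h}$ with $1\le h\le\lceil\log_2mT\rceil$. There are at most $(mT)^3$ events, each of probability at most $e^{-\Lambda}$. Outside them, every deviation is at most $|\theta|U+\Lambda/|\theta|$ for all these $\theta$.

If $U\le4\Lambda$, take $|\theta|=1/2$. Otherwise, since $U\le2mT$, we can take $|\theta|$ between $\frac12\sqrt{\Lambda/U}$ and $\sqrt{\Lambda/U}$. In both cases the bound is at most $\mathrm{rad}(U)$. ∎

The next claim is where the payment rule is used. It shows that a platform cannot accumulate loss without shrinking its interval, however the multiplier moves.

**Claim 3.3.** *In a clean execution, $L_i=O(\Lambda\sqrt{U_i}+\Lambda^2)$, where $U_i=\sum_{t\le T}u_t(i)$.*

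*Proof.* Write $v=v_i$.

*The updates are correct.* Let $M_k$ be the summed mass of cell $k$ in the phase so far. Then $\bar X_k=vM_k$ and $\bar Y_k=\bar w_kM_k$ for some $\bar w_k\in[w_{k-1},w_k]$. Each test statistic is within $5\,\mathrm{rad}(U)$ of its barred version. So the barred version is positive whenever the statistic exceeds its threshold. Since $\gamma^3w_0\le w_1\le w_2/\gamma^3$,
$$
\begin{aligned}
\bar X_1>\gamma\bar Y_1&\ \Rightarrow\ v>\gamma w_0, &\qquad \gamma^2\bar X_2>\bar Y_2&\ \Rightarrow\ v>w_1/\gamma^2\ge\gamma w_0,\\
\bar Y_2>\gamma\bar X_2&\ \Rightarrow\ v<w_2/\gamma, &\qquad \gamma^2\bar Y_1>\bar X_1&\ \Rightarrow\ v<\gamma^2w_1\le w_2/\gamma.
\end{aligned}
$$
Thus at all times $v\le w_2$, and either $v\ge w_0$ or $w_0=1/T$.

*Loss in a round.* Let $v^+=\max(v,w_0)$. It lies in $[w_0,w_2]$ and is within $1/T$ of $v$. For $w\in(w_0,w_2]$,
$$
|v^+-w|\le6(\gamma-1)\max(v^+,w)\le6(\gamma-1)(v+w).
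$$
The first inequality is trivial if $\gamma=2$. Otherwise it follows from $w_0/w_2=\gamma^{-6}\ge1-6(\gamma-1)$. For $w\in(v,w_0]$ we have $|v-w|\le1/T$. By (2), every guess in $[w_0,w_2]$ therefore loses at most
$$
6(\gamma-1)(x_1+y_1+x_2+y_2)+1/T. \tag{4}
$$

*Loss in a phase.* Remove the last epoch of the phase, which loses at most $4$. If any epochs remain, no test succeeded at their end. At that time,
$$
\bar X_1-\gamma\bar Y_1\le10\,\mathrm{rad}(U),\qquad \gamma^2\bar Y_1-\bar X_1\le10\,\mathrm{rad}(U).
$$
Adding the two gives $(\gamma-1)\bar Y_1\le20\,\mathrm{rad}(U)$. Adding $\gamma$ times the first to the second gives $(\gamma-1)\bar X_1\le30\,\mathrm{rad}(U)$. The same holds in cell 2 with $X$ and $Y$ exchanged. By (4), the phase loses at most $2400\,\mathrm{rad}(U)+4$, plus $1/T$ per round.

*Summing over phases.* An update halves $w_2/w_0$ if $\gamma=2$, and otherwise multiplies $\ln\gamma$ by $5/6$. So only $O(\Lambda)$ phases have $\gamma-1>1/T$. By Cauchy–Schwarz, they lose $O(\Lambda\sqrt{U_i}+\Lambda^2)$ in total. By (4), every later round loses at most $13/T$. ∎

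**Theorem 3.4.** *For all report matrices, budgets and instances, the regret of Algorithm 1 is*
$$
O\big(\kappa\sqrt T\,\log mT\big).
$$
*The same bound holds against $OPT_{LP}$.*

*Proof.* Executions that are not clean contribute at most $1$ to $L$. In a clean execution, $U_i\le2T/\ell_i$ and $L_i\le T$. Since $\min(T,\Lambda^2)\le\Lambda\sqrt T$, Claim 3.3 gives $L_i=O(\Lambda\sqrt{T/\ell_i})$. Sum over $i$ and apply Claim 3.1, noting that $\sqrt{m\,OPT_{LP}}\le m\sqrt T\le\kappa\sqrt T$. ∎

## 4 Disjoint Pools

Suppose now that each report lists the totals over the pools of a partition of $[m]$. The partitions for value and spend may differ. Then $1/\ell_i$ is the size of the larger of the two pools containing $i$. Up to a factor of two, $K$ is the number of ordered pairs of platforms that share a pool, including the pairs $(i,i)$.

The vectors $\alpha^i,\beta^i$ are now the indicators of the pools of $i$. The left side of (1) is therefore observable, and we take it as $u_t(i)$. The algorithm then uses $O(m)$ arithmetic operations per round.

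**Theorem 4.1.** *For disjoint pools, the regret of Algorithm 1 is*
$$
O\big(\sqrt{K\cdot OPT}\,\log mT\big).
$$

*Proof.* In the sum $\sum_i\ell_iu_t(i)$, the total of a pool of size $k$ appears $k$ times, each time with weight at most $1/k$. Hence
$$
\sum_i\ell_iu_t(i)\le\sum_j\big(R_t(j)+\lambda C_t(j)\big).
$$
By Claim 3.1, $\mathbb E\sum_i\ell_iU_i\le2REW+L$. By Cauchy–Schwarz, $\sum_i\sqrt{U_i}\le(K\sum_i\ell_iU_i)^{1/2}$. Claims 3.2 and 3.3 and Jensen's inequality now give
$$
L=O\Big(\Lambda\sqrt{K(REW+L)}+m\Lambda^2\Big).
$$
Since $REW\le OPT$ and $m\le K$, it follows that $L=O(\Lambda\sqrt{K\cdot OPT}+K\Lambda^2)$.

Claim 3.1 implies $OPT_{LP}\le2(REW+L)+169m$. Substituting this into the square root in that claim gives
$$
OPT_{LP}-REW=O\big(\Lambda\sqrt{K\cdot OPT}+K\Lambda^2\big).
$$
If $OPT\ge K\Lambda^2$, the first term dominates. Otherwise the regret is at most $OPT\le\Lambda\sqrt{K\cdot OPT}$. ∎

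## 5 Lower Bounds

Both lower bounds are against $OPT$ itself. Throughout, $m\ge2$ and $c_1$ is a sufficiently large absolute constant.

We use the squared Hellinger distance $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. It is jointly convex, subadditive over products, and does not increase under data processing. Moreover $H$ is a metric, and total variation is at most $\sqrt2H$. The following is a variant of a standard bound for adaptive experiments.

**Lemma 5.1.** *Run one strategy on two instances. Let $h(\boldsymbol b)$ be the squared Hellinger distance between the two laws of the reports under bid vector $\boldsymbol b$. Let $\varepsilon=\mathbb E\sum_th(\boldsymbol b_t)$ in the first instance. Then the two laws of the bid sequence are within $3\varepsilon^{1/3}$ in total variation.*

*Proof.* Fix $a>0$, and abort just before playing a bid vector that would take $\sum_th(\boldsymbol b_t)$ above $a$. Backward induction over rounds, using $(1-x)(1-y)\ge1-x-y$, shows that the resulting transcripts have $H^2\le a$. The first instance aborts with probability at most $\varepsilon/a$. So the probability of any event in the first instance exceeds its probability in the second by at most $\sqrt{2a}+\varepsilon/a$. Take $a=\varepsilon^{2/3}$, or let $a\to0$ if $\varepsilon=0$. ∎

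Both constructions arrange the platforms in pairs. Independently in each pair $e=\{i,j\}$, a uniformly random member is *good* and has sign $\sigma=+1$. The other has sign $\sigma=-1$. Let $N_i$ count the rounds in which the bid on $i$ reaches that platform's highest price, and put $G_e=\sigma_iN_i+\sigma_jN_j$.

Let $\varepsilon_e$ be the quantity in Lemma 5.1 for swapping the two signs in $e$, averaged over all signs. Since $|N_i-N_j|\le T$, the lemma and Jensen's inequality give
$$
\mathbb E\,G_e\le3T\varepsilon_e^{1/3}, \tag{5}
$$
where the expectation includes the signs.

**Theorem 5.2.** *Fix any $A^v,A^c$. If $T\ge c_1m^5$ and $0<B\le mT/6$, every feasible strategy has regret $\Omega(\kappa\sqrt T)$ on some instance.*

*Proof.* Order the platforms so that $\ell_1\le\ell_2\le\cdots$. Form the $d=\lfloor m/2\rfloor$ pairs $\{1,2\},\{3,4\},\dots$, and let $\ell_e$ be the larger score in pair $e$. We have $\sum_{i\ge2}\ell_i^{-1/2}\le2\sum_e\ell_e^{-1/2}$ and $\ell_1^{-1/2}\le\sqrt m\le2d$. Hence $\sum_e\ell_e^{-1/2}\ge\kappa/4$.

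For a small absolute constant $\eta\le1/100$, put
$$
\delta_e=\frac{\eta}{\sqrt{T\ell_e}}\le\frac1{100},\qquad \Delta=T\sum_e\delta_e\ge\frac{\eta\kappa\sqrt T}{4}.
$$
Let $\theta_i=\sigma_i\delta_e$ for $i\in e$, and let $\theta_i=0$ for an unpaired platform. It suffices to treat $B=(m+d)T/6$. Smaller budgets are obtained by scaling down all prices and spends.

*The instance.* Platform $i$ sells a cheap lot at unit price $1/2$ and an expensive lot at unit price $1$. That is, $F_i$ has an atom of mass $\mu_i$ at each of these prices. Each lot has mean value $a_i=v_i\mu_i$. We hide $\theta_i$ in the quantity with the smaller leverage:
$$
(a_i,\mu_i)=\begin{cases}(1/6+\theta_i,\ 1/3)&\text{if }\ell_i^v\le\ell_i^c,\\ (1/6,\ 1/3-2\theta_i)&\text{otherwise.}\end{cases}
$$
A bid below $1/2$ yields $(0,0)$. A bid $b\ge1/2$ yields $(r_i(b)+\xi,\ c_i(b)+\xi')$, where $\xi,\xi'$ are independent with density $100\cos^2(50\pi x)$ on $|x|\le1/100$. This satisfies the conditions of Section 2. The square root of the density is Lipschitz with bounded support, so $H^2(\xi+x,\xi)\le Jx^2$ for an absolute constant $J$.

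*Value of any strategy.* Consider mean value minus half of mean spend. For an expensive lot this equals $a_i-\mu_i/2=\theta_i$. For a cheap lot it equals $a_i-\mu_i/4\ge1/14$. Let $N_0$ count the rounds in which some bid is below $1/2$, and put $V_\sigma=B/2+T\sum_i(a_i-\mu_i/4)$. Every feasible strategy satisfies
$$
REW\le V_\sigma-\tfrac1{14}\mathbb E_\sigma N_0+\sum_e\delta_e\,\mathbb E_\sigma G_e.
$$

*Value of an informed strategy.* Deposit $B/T$ into a wallet at the start of each round, and always buy all cheap lots. If the wallet holds at least $m$, also buy the good expensive lots, and call the round full.

Since $m\le3d$, a round that is not full costs at most $m/6+0.06d$, which is less than the deposit. A full round costs between $m/6+0.25d$ and $m/6+0.4d$, which is more than the deposit and less than $m$. So the strategy is feasible and ends each round with at most $m$ in the wallet.

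The number $M$ of full rounds therefore satisfies $0.06dT+0.34dM\ge dT/6-m$. This gives $M\ge T/5$ for $T\ge100$. Hence $OPT\ge V_\sigma-m/2+\Delta/5$, and the regret averaged over signs is at least
$$
\frac\Delta5-\frac m2+\frac{\mathbb EN_0}{14}-\sum_e\delta_e\,\mathbb EG_e. \tag{6}
$$
If $\mathbb EN_0\ge14\Delta$, then (6) is at least $\Delta/5-m/2$, because $G_e\le T$. Assume from now on that $\mathbb EN_0<14\Delta$.

*Information.* Fix a bid vector and swap the signs in $e$. This shifts the value vector by some $x^v$ and the spend vector by some $x^c$. Each member of $e$ moves by at most $6\delta_e$, and only in the quantity where its leverage is $\ell_i$. So in every round $h\le72J\delta_e^2$.

If all bids are at least $1/2$, every coordinate carries noise and we can do better. Since $A^vP^v=A^v$ and $A^cP^c=A^c$, shifting by $(P^vx^v,P^cx^c)$ produces the same reports as shifting by $(x^v,x^c)$. By data processing and subadditivity,
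$$
h\le J\big(\|P^vx^v\|^2+\|P^cx^c\|^2\big)\le144J\,\delta_e^2\,\ell_e.
$$

Thus $\varepsilon_e\le144J\delta_e^2(T\ell_e+14\Delta)$. Here $\delta_e^2T\ell_e=\eta^2$. Since all scores are at least $1/m$, also $\delta_e^2\Delta\le\eta^3m^{5/2}/\sqrt T\le\eta^3$. For small enough $\eta$, (5) gives $\mathbb EG_e\le T/10$.

In both cases (6) is at least $\Delta/10-m/2$. As $\kappa\ge m$ and $T\ge c_1$, this is $\Omega(\kappa\sqrt T)$. ∎

Theorems 3.4 and 5.2 also tell us which reports to ask for. If a report has $k$ rows, its leverage scores sum to at most $k$, so convexity gives $\kappa\ge m^{3/2}/\sqrt k$. Disjoint pools of nearly equal size attain this up to a constant. In contrast, itemizing half of the platforms and pooling the rest leaves $\kappa=\Theta(m^{3/2})$.

For another example, let the platforms be the edges of a bipartite graph of channels and regions, with one total reported per vertex. Then $\ell_i$ is the effective resistance of edge $i$ [14]. A full $k\times k$ table has $\ell_i=(2k-1)/k^2$, which gives the last row of the table in Section 1.1.

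For disjoint pools we need a masking bound for rare events.

**Lemma 5.3.** *Let $0<q,\delta\le1/2$, and let $Z_1,\dots,Z_s$ be independent Bernoulli variables with means $q(1\pm\delta)$, with arbitrary signs. Flipping one sign changes the law of their sum by $H^2\le4q\delta^2/s$.*

*Proof.* Suppose the sign of $Z_1$ is flipped. Each other variable is an equal mixture of $\mathrm{Ber}(q)$ and $\mathrm{Ber}(q(1\pm2\delta))$. Condition on the choice of components and on the outcomes of the variables of the second kind. Say $k-1$ variables are of the first kind.

Let $S$ be their sum together with $Z_1$. Relative to $\mathrm{Bin}(k,q)$, the two laws of $S$ have densities $1\pm y$, where $y=\delta(S/k-q)/(1-q)$. Their squared Hellinger distance is
$$
1-\mathbb E\sqrt{1-y^2}\le\mathbb Ey^2\le2q\delta^2/k.
$$
Since $k-1\sim\mathrm{Bin}(s-1,1/2)$, we have $\mathbb E[1/k]\le2/s$. Joint convexity completes the proof. ∎

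**Theorem 5.4.** *Fix any two partitions. Suppose that*
$$
c_1K\le W\le\tfrac1{27}KT\min_i\ell_i,\qquad 0<B\le W/4.
$$
*Every feasible strategy has regret $\Omega(\sqrt{KW})$ on some instance with $OPT=\Theta(W)$. The instance has at most one second-price auction per platform per round.*

The upper limit on $W$ is always at least $T\sqrt m/27$. It equals $mT/27$ when each partition has pools of equal size.

*Proof.* For one of the two partitions, the squared pool sizes sum to at least $K/2$. Keep that partition and itemize the other quantity, which only helps the bidder.

Pair the platforms within each pool, and pair the singleton pools with one another. Leftover platforms hold no auctions. Let $k_g$ be the number of paired platforms in pool $g$, and let $K'=\sum_gk_g^2$. A pool of size at least two keeps at least two thirds of its members, and at most one singleton is left over. Hence $K/9\le K'\le K$.

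For a small absolute constant $\eta$, put
$$
q_g=\frac{Wk_g}{K'T}\le\frac13,\qquad \delta=\eta\sqrt{K'/W}\le\frac12,\qquad p=\frac{4B}{W}\le1.
$$
Write $q_i=q_g$ for each paired $i\in g$. The two members of a pair $e$ have the same rate $q_e$, and $\sum_eq_e=W/(2T)$.

*The instance.* There are two cases.

- If value is pooled, platform $i$ holds an auction in every round at price $pq_i$. Its value is Bernoulli with mean $q_i(1+\sigma_i\delta)$.
- If spend is pooled, every auction has price $p$. Platform $i$ holds an auction of value $1$ with probability $q_i$, an auction of value $0$ with probability $q_i(1-\sigma_i\delta)$, and otherwise none.

Suppose the bid on $i$ reaches its price, and write the mean spend as $pf_i$. Then the mean value is $\chi(f_i+\sigma_i\delta q_i)$, with $\chi=1$ in the first case and $\chi=1/2$ in the second. So every feasible strategy has
$$
REW\le\chi\Big(W/4+\delta\sum_eq_e\,\mathbb E_\sigma G_e\Big)\le W. \tag{7}
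$$

*Value of an informed strategy.* Buy from the good platforms as long as at least $mp$ of the budget remains. On these platforms $q_i\le f_i\le2q_i$. In units of $p$, the total price of their auctions is a sum of independent $[0,1]$ variables with mean at least $W/2$. By Chebyshev's inequality it falls below $W/4$ with probability at most $8/W$. The expected spend is therefore at least $p(W/4-m-2)$, and
$$
OPT\ge\chi(1+\delta/2)(W/4-m-2). \tag{8}
$$
In particular $OPT=\Theta(W)$.

*Information.* Fix a bid vector, and call a paired platform active if its bid reaches its price. We claim that there are numbers $h_i$, not depending on the signs, with two properties. Flipping $\sigma_i$ alone changes the law of the reports by $H^2\le h_i$, and
$$
\sum_{i\in g}h_i\le8q_g\delta^2\quad\text{for every pool }g.
$$
Inactive platforms have $h_i=0$. In the first case the spends are deterministic, and Lemma 5.3 applies to the active members of the pool.

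In the second case, condition on the itemized values, whose law does not depend on the signs. The active members with value zero pay $p$ independently, with probabilities $\frac{q_g}{1-q_g}(1-\sigma_i\delta)$. Apply Lemma 5.3 to them and average over the conditioning. Since $q_g/(1-q_g)\le\min(2q_g,1/2)$, the claim follows.

By the triangle inequality, swapping the signs in $e=\{i,j\}$ gives $H^2\le2h_i+2h_j$. Consequently
$$
\frac{\sum_eq_e\varepsilon_e}{\sum_eq_e}\le\frac{16T\delta^2\sum_gq_g^2}{W/(2T)}=32\eta^2.
$$
By (5) and Jensen's inequality,
$$
\sum_eq_e\,\mathbb EG_e\le\tfrac32W(32\eta^2)^{1/3}\le W/16
$$
for small enough $\eta$.

Subtracting (7) from (8), the average regret is at least $\chi(\delta W/16-2m-4)$. Now $\delta W\ge\eta\sqrt{KW}/3$ and $\sqrt{KW}\ge\sqrt{c_1}\,m$. So the average regret is $\Omega(\sqrt{KW})$. ∎

## 6 Conclusion

A budgeted bidder does not need individual prices, win counts or per-platform attribution to achieve square-root regret. The cost of aggregation is determined, up to one logarithm, by the leverage scores of the reports.

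Our analysis uses independence across platforms, and a mean value per impression that does not depend on the price. It would be useful to know how the answer changes without these assumptions. For overlapping reports, we have determined the regret in terms of $T$ over long horizons. Short horizons and the sharp dependence on $OPT$ remain open. When wins are rare, sparse recovery may allow overlapping totals to outperform disjoint pools.
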